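# A two-thirds law for local stability tests in lossless power grids with voltage droop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niehues, Delabays, Büttner and Hellmann certify the small-signal stability of a power grid by a bound on the $V$–$q$ droop that each bus can check alone. We determine how much any test can gain by looking further, for lossless grids with exact droop and strictly accretive nodal transfer matrices. First, no sound test that is blind to loops can lower their bound at one bus without raising it at another, on any grid. Second, we let every bus see everything within $r$ hops. Suppose that susceptances and voltages are bounded above and below, line angles are at most $\theta\le1$, and balls of radius $\rho$ contain $O(\rho^d)$ buses. For $r\ge\theta^{-2}$, the droop margin that the best test needs in the worst case is of exact order $(\theta^2/r)^{2/3}$ if $d=1$, $\min\{\theta^2,(\theta^2/\log r)^{2/3}\}$ if $d=2$, and $\theta^2$ if $d>2$. For $1<d<2$ we find it up to a logarithmic factor. The lower bounds use planar grids with identical lines, and an explicit eigenvalue test attains the upper bounds.

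## I. Introduction

Decentralized stability conditions allow an inverter to be configured without a model of the whole grid. Niehues et al. [1] give such a condition for heterogeneous grid-forming devices with voltage droop. Its network part is one inequality per bus, and it is nearly exact in their simulations of the IEEE 14-bus system. Related certificates appear in [2], [3].

Bačić et al. [4] have since found a necessary and sufficient criterion for this model. It is global, because it contains a term that couples all cycles of the network. Dropping that term leads to local criteria, and barely moves the stability boundary in three IEEE test cases. Rathnayake and Geng [5] interpolate between local and global certificates by using clusters, in a model where angles and voltages are decoupled.

These works assess particular certificates. Here we bound all certificates that use a given amount of local information, and we match the bound with an explicit test. The optimal error is the two-thirds power of a conductance, scaled by the line loading. We know of no earlier determination of this rate.

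The exponent differs from those of standard localization estimates. For finite-range operators on doubling spaces, windows of radius $r$ give spectral information with error $O(1/r)$ [6]. Such estimates do not apply here, because extra droop stiffens the voltages but leaves the phases free. Lower bounds on the number of hops needed to compute line flows are given in [7].

We borrow several tools. Covering graphs as an obstacle to local computation go back to Angluin [8], and the unstable modes that we find on them resemble the long waves of Eckhaus [9]. We also use trees of prescribed dimension [10], IMS localization [11], ball growing [12] and Widman's hole-filling iteration [13]. The step that produces the exponent is to wind the phase perturbation onto a bounded plane curve, in the spirit of Nash's spirals [14], while keeping the curve straight wherever the perturbation is large.

## II. Statement of the main results

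A *grid* is a finite connected simple graph of lossless lines $e=(n,m)$ with susceptances $b_e>0$, together with an operating point $V_ne^{j\varphi_n}$ and a device at each bus. The set points equal the injections at the operating point. The line angles $\theta_e=\varphi_n-\varphi_m$ satisfy $|\theta_e|<\pi/2$. With $u_n=\Delta V_n/V_n$ and $\phi_n=\Delta\varphi_n$, the devices obey

$$s\begin{bmatrix}u_n\\ \phi_n\end{bmatrix}=-T_n(s)\begin{bmatrix}\Delta q_n+\alpha_n\Delta V_n\\ \Delta p_n\end{bmatrix},\qquad \alpha_n\in\mathbb R .$$

We always assume the nodal conditions of [1]: each $T_n$ is proper and internally stable, and its Hermitian part is positive definite on $j\mathbb R\cup\{\infty\}$. The remaining condition of [1] is

$$\alpha_n\ \ge\ \alpha_n^{\rm th}:=2\sum_{m\sim n}b_{nm}\Big(\frac{V_m}{\cos\theta_{nm}}-V_n\Big).\tag{1}$$

Put $\mu_n=V_n(\alpha_n-\alpha_n^{\rm th})$, $g_e=b_eV_nV_m/\cos\theta_e$, $\beta_e=b_eV_nV_m\cos\theta_e$ and $\nabla_eu=u_n-u_m$. Define

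$$Q_0(u)=\sum_n\mu_n|u_n|^2+\sum_eg_e|\nabla_eu|^2,$$

$$Q(u,\phi)=Q_0(u)+\sum_e\beta_e\big|\nabla_e\phi+\tan\theta_e\,(u_n+u_m)\big|^2.\tag{2}$$

Let $\lambda_0$ and $\lambda$ be the minima of $Q_0$ and $Q$ subject to $\|u\|=1$, in the Euclidean norm. The grid is asymptotically stable up to a global phase shift exactly when $\lambda>0$ (see [4] and Appendix B). We call $\lambda$ the *margin*. It is the amount by which all products $\alpha_nV_n$ can be lowered before stability is lost.

A *test* returns pass or fail at each bus. It *certifies* a grid if all buses pass, and it is *sound* on a class of grids if it certifies only stable members of that class.

A *cover* of $G$ is a grid with a graph map onto $G$ that preserves all data and is bijective on the lines at each bus. A test is *loop-blind* if its verdict at a bus of a cover always equals its verdict at the image of that bus. Condition (1) is loop-blind. So is every deterministic message-passing test without bus identifiers or global information, however many rounds it uses [8].

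**Proposition 1 (Loop-blind tests).** *For every grid $G$, the infimum of the margins of its covers equals $\lambda_0(G)$. Hence a loop-blind test that is sound on all grids certifies only grids with $\lambda_0\ge0$. In particular, it certifies no grid that has $\alpha_n\le\alpha_n^{\rm th}$ at all buses and strict inequality at one.*

*Proof.* See Appendix C. ∎

To do better, a test must see loops. Let $B_r(x)$ be the set of buses within $r$ hops of $x$. The *view* of radius $r$ consists of these buses and all lines touching them, with their data and the voltage magnitudes at their ends, up to relabeling. A *radius-$r$ test* is an arbitrary function of this view. Thus (1) has radius zero.

Fix $d\ge1$ and $K\ge K_0$, where $K_0$ is an absolute constant. For $0<\theta\le1$, let $\mathcal G$ be the class of grids with

$$|\theta_e|\le\theta,\qquad K^{-1}\le b_e,V_n\le K,\qquad |B_\rho(x)|\le K\rho^d\ \text{ for all }x\text{ and }\rho\ge1.$$

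Let $\delta^*(r)$ be the infimum of all $\delta\ge0$ for which some radius-$r$ test is sound on $\mathcal G$ and certifies every grid in $\mathcal G$ with $\lambda>\delta$. Finally, set

$$\Omega=\sum_{i=1}^r i^{1-d},\qquad \gamma=\min\Big\{\theta^2,\ \big(\theta^2/\Omega\big)^{2/3}\Big\}.\tag{3}$$

**Proposition 2 (Two-thirds law).** *There are $c,C>0$, depending only on $d$ and $K$, such that for all $0<\theta\le1$ and all integers $r\ge\theta^{-2}$,*

$$c\gamma\le\delta^*(r)\le C\gamma\qquad\text{if }d=1\text{ or }d\ge2,$$

$$c\gamma\le\delta^*(r)\le C\gamma\,(1+\log r)^{4/3}\qquad\text{if }1<d<2.$$

*The lower bound already holds for planar grids of maximum degree at most three with $b_e=V_n=1$ and all $\alpha_n>0$.*

*Proof.* See Appendix D. ∎

The upper bound is attained by a simple test. Replace every bus outside $B_r(x)$ by an infinite bus, and compute the margin of what remains:

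$$\lambda_r(x)=\min\{Q(u,\phi):\ \|u\|=1,\ u=\phi=0\text{ outside }B_r(x)\}.\tag{4}$$

Bus $x$ passes if $\lambda_r(x)$ exceeds the upper bound in Proposition 2.

Section III describes the extremal grids and compares the results with known conditions. Section IV discusses their scope. All proofs are in the appendices.

## III. Concrete systems

### A. Two rings with the same views

Let $d'=\min\{d,5/2\}$. Take the spherically symmetric tree of depth $2r$ with

$$W_i=2^{\lfloor(d'-1)\log_2i\rfloor}$$

buses at depth $i\ge1$. Every bus other than a leaf has one or two children. Gluing two copies at their leaves gives a planar *mesh* with two roots and $4r$ layers of lines.

Join the roots by a *corridor*, a path of $\ell=\lceil3\gamma^{-1/2}\rceil$ lines. Since $\Omega\le r$ and $\theta^{-2}\le r$, we have $\ell\le4r$. Let the phase fall by $\theta$ along each corridor line and rise by $\ell\theta/(4r)$ across each layer of the mesh. Set $b_e=V_n=1$ and $T_n=I$.

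Give all mesh buses a very large $\alpha_n$. At the $\ell-1$ inner corridor buses, set

$$\mu_n=-\nu_1-\varepsilon,\qquad \nu_k:=\frac{2\,(1-\cos(k\pi/\ell))}{\cos\theta},\tag{5}$$

where $\varepsilon$ is a small multiple of $\gamma$. Call this ring $G_1$. Let $G_2$ be its double cover, a ring of two meshes and two corridors.

The two rings have the same views of radius $r$, but only $G_1$ is stable. A voltage sag in a corridor changes the phase drop across it. In $G_1$ this forces a loop flow, which costs energy of order $\theta^2\ell/(\ell+\Omega)$. A perturbation can avoid the loop flow by changing sign within the corridor, at a cost of order $\ell^{-2}$. Balancing these two costs gives $\gamma$. In $G_2$ one corridor can sag while the other swells, and neither cost arises.

### B. Comparison with established conditions

Condition (1) can reject grids whose margin is of order one. For example, two buses with $b=V=1$, no flow and $\alpha=(-1/4,10)$ have $\lambda>1/2$. The test (4) reduces the worst-case loss to $O(\theta^2)$ at radius $\theta^{-2}$.

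The matrix of $Q_0$ is the cycle-free matrix $\Upsilon$ of [4], whose positive definiteness is sufficient for stability. Proposition 1 shows that its semidefiniteness is necessary for any sound loop-blind certificate.

The decoupling approximation used in [5] drops $\tan\theta_e$ from (2). The error of (4) is then $O((1+\log r)^2/r^2)$ for every $d$, by Lemma 5 below. The slower rates in Proposition 2 are therefore caused by the coupling of angles and voltages.

## IV. Discussion and Conclusion

Proposition 2 gives the radius needed for a prescribed accuracy. For fixed $\theta$ and $\delta\to0$, certifying all grids of margin above $\delta$ takes

$$r\asymp\theta^2\delta^{-3/2}\quad(d=1),\qquad\qquad \log r\asymp\theta^2\delta^{-3/2}\quad(d=2).$$

In two dimensions, enlarging the radius from $\theta^{-2}$ to $e^{1/\theta}$ gains at most a constant factor.

These are worst-case statements, so they are consistent with the near-exactness observed on test systems in [1], [4]. Our corridors have small line angles but a total phase drop of at least three radians. We have not determined the rate when the total phase spread is also bounded. The logarithmic factor for $1<d<2$ remains open, and we have not optimized the constants.

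## Appendix A. Notational preliminaries

Constants $c,C>0$ depend only on $d$ and $K$ and may change from line to line. A *state* is a pair $(u,\phi)$. Complex states are allowed, since $Q$ and $\|u\|^2$ split into the contributions of the real and imaginary parts.

We use the following fact twice. If $\alpha_n\to\infty$ on a set of buses, then $\lambda$ and $\lambda_r(x)$ increase to the corresponding minima with $u=0$ on that set, where an empty minimum is $+\infty$. Indeed, after minimizing over $\phi$, we are adding a growing nonnegative diagonal matrix to a fixed symmetric matrix.

## Appendix B. Linear form and the stability margin

The following lemma is due to [4], where it is stated for positive droop. We recall the argument to cover all real $\alpha_n$.

**Lemma 3.** *A grid is asymptotically stable up to a global phase shift if and only if $\lambda>0$.*

*Proof.* Let $J$ map $(u,\phi)$ to $(\Delta q+\alpha\Delta V,\Delta p)$. The powers $q,p$ are the derivatives of $\frac12\sum_eb_e|V_ne^{j\varphi_n}-V_me^{j\varphi_m}|^2$ with respect to $\log V,\varphi$. Thus $J$ is symmetric. Bus $n$ contributes $\alpha_nV_nu_n^2$ to its quadratic form, and line $e$ contributes

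$$2b_e(V_n^2u_n^2+V_m^2u_m^2)-g_e(u_n+u_m)^2+\beta_e\big(\nabla_e\phi+\tan\theta_e(u_n+u_m)\big)^2.$$

Substituting $(u_n+u_m)^2=2u_n^2+2u_m^2-(\nabla_eu)^2$ gives (2).

The matrix $T=\bigoplus_nT_n$ and its inverse have positive definite Hermitian parts on the closed right half-plane. The closed-loop eigenvalues there are the zeros of $\det(J+sT(s)^{-1})$, and they have modulus at most $\|T\|_\infty\|J\|$. None is nonzero and imaginary, because $z^\dagger(J+j\omega T^{-1})z$ has nonzero imaginary part for $\omega\ne0$ and $z\ne0$. The zero at the origin has order $\dim\ker J$, because the compression of $T(0)^{-1}$ to $\ker J$ is invertible.

These facts persist along the segment from $T$ to $I$. So the number of unstable eigenvalues equals the number of negative eigenvalues of $J$. Finally, $J$ is positive semidefinite with only the phase shift in its kernel exactly when $\lambda>0$. ∎

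## Appendix C. Proof of Proposition 1

By the Perron–Frobenius theorem, $Q_0$ has a positive minimizing eigenvector $h$. Its lift to a cover is again a positive eigenvector. Hence every cover has the same $\lambda_0$, and its margin is at least $\lambda_0$ by (2).

Conversely, let $k$ be a large integer and $\eta=k^{-1/2}$. For each line $e=(n,m)$, choose an integer $k_e$ such that

$$\xi_e:=2\pi k_e/k=\eta\tan\theta_e\,(h_n+h_m)+O(\eta^2).$$

In this appendix, implied constants may depend on $G$. Form the graph with buses $(n,i)$, $i\in\mathbb Z_k$, and lines from $(n,i)$ to $(m,i+k_e)$. Each of its components is a cover of $G$. With $\zeta=e^{2\pi j/k}$, take

$$u_{(n,i)}=h_n\zeta^i,\qquad\phi_{(n,i)}=\zeta^i/(j\eta).$$

On a lift of $e$ we have $|\nabla u|^2=(\nabla_eh)^2+O(\eta^2)$. The expression squared in the last sum of (2) has modulus

$$\Big|\frac{1-e^{j\xi_e}}{j\eta}+\tan\theta_e\,(h_n+h_me^{j\xi_e})\Big|=O(\eta).$$

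Thus $Q/\|u\|^2=\lambda_0+O(1/k)$, and some component has margin at most this value. This proves the formula for the infimum.

A loop-blind test that certifies $G$ certifies all its covers, so soundness requires $\lambda_0\ge0$. If $\mu\le0$ and $\mu\ne0$, then $Q_0(\mathbf 1)<0$ and hence $\lambda_0<0$. ∎

## Appendix D. Proof of Proposition 2

### A. The lower bound

**Lemma 4.** *For a suitable $\varepsilon=c\gamma$ and sufficiently large droop on the mesh, the rings of Section III belong to $\mathcal G$, have all $\alpha_n>0$ and have the same views of radius $r$. Moreover, $\lambda(G_1)\ge\varepsilon$ and $\lambda(G_2)\le-\varepsilon$.*

*Proof.* *Growth.* Consider a ball of integer radius $\rho\ge1$ in the tree, centered at depth $i$. If $i\le2\rho$, it lies within depth $3\rho$ and has at most $1+(3\rho)^{d'}$ buses. Otherwise it lies below one bus at depth $i-\rho$. It then has at most $2\cdot3^{d'-1}$ buses on each of at most $2\rho+1$ levels.

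The mesh maps onto the tree at most two-to-one without increasing distances. A ball in either ring meets each mesh or corridor within at most three balls of that piece with the same radius. So the growth condition holds with an absolute constant $K_0$.

*Views.* A closed walk in $G_1$ that does not lift to a closed walk in $G_2$ has length at least $4r+\ell>2r+3$. Hence balls of radius $r+1$ lift isomorphically.

*The double ring.* The $\nu_k$ in (5) are the eigenvalues of $\sum g_e(\nabla_eu)^2$ on the corridor with zero end values. The first unit eigenvector is $h_n=\sqrt{2/\ell}\,\sin(\pi n/\ell)$.

On $G_2$, take $u=h$ on one corridor, $u=-h$ on the other and $u=0$ on the meshes. Let $\phi$ be constant on each mesh and satisfy $\nabla_e\phi=-\tan\theta\,(u_n+u_m)$ on the corridors. This is consistent because the two total increments cancel. The last sum in (2) vanishes, so $Q=-\varepsilon\|u\|^2$.

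*The single ring.* By Appendix A, it suffices to consider $u=0$ on the mesh. With conductances $\beta_e$, the resistance around the ring is

$$\mathcal R\le C\Big(\ell+\sum_{i\le2r}W_i^{-1}\Big)\le C(\ell+\Omega).$$

The minimum over $\phi$ of the last sum in (2) is $(2\tan\theta\sum_nu_n)^2/\mathcal R$.

Write $u=th+y$ with $y\perp h$. Since $\sum h_n\ge\sqrt{\ell/2}$ and $|\sum y_n|\le\sqrt\ell\,\|y\|$,

$$\|u\|^2\le\frac4\ell\Big(\sum_nu_n\Big)^2+5\|y\|^2.$$

Using $\nu_2-\nu_1\ge12/\ell^2$, we obtain

$$Q+\varepsilon\|u\|^2\ \ge\ \frac{12}{\ell^2}\|y\|^2+\frac{4\theta^2}{\mathcal R}\Big(\sum_nu_n\Big)^2\ \ge\ \min\Big\{\frac2{\ell^2},\frac{\theta^2\ell}{\mathcal R}\Big\}\|u\|^2.$$

Because $(\Omega/\theta^2)^{1/3}\le\ell\le4\gamma^{-1/2}$, the minimum is at least $c_1\gamma$ for a constant $c_1\in(0,1]$. Choose $\varepsilon=c_1\gamma/3$. Then $\lambda(G_1)\ge\varepsilon$ once the mesh droop is large enough.

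*Positive droop.* On the corridor, $\ell\theta\ge3$ gives

$$\alpha_n\ge\frac{4(1-\cos\theta)-\pi^2/\ell^2}{\cos\theta}-\varepsilon\ge0.7\,\theta^2-\varepsilon>0.\qquad∎$$

### B. Localization

From now on we write $\phi=\theta\psi$ and denote states by $z=(u,\psi)$. Then $Q=\sum_n\mu_n|u_n|^2+\sum_eQ_e$, where

$$Q_e=g_e|\nabla_eu|^2+\theta^2\beta_e|\nabla_e\psi+t_e(u_n+u_m)|^2,\qquad t_e=\frac{\tan\theta_e}{\theta}\in[-2,2].$$

Degrees are at most $K$, and $c\le g_e,\beta_e\le C$. For real $r\ge1$ define

$$E(r)=\min_x\lambda_r(x),\qquad D(r)=\sup_{G\in\mathcal G}\,\big(E(r)-\lambda\big).$$

Since $\lambda\le E(r)\le\lambda+D(r)$, the test "$\lambda_r(x)>\delta$" is sound for every $\delta\ge D(r)$, and it certifies all grids with $\lambda>\delta$. Hence $\delta^*(r)\le D(r)$, and it remains to bound $D$.

**Lemma 5.** *Let $\kappa=1+(d-1)\log r$. Every state with $\|u\|=1$ satisfies*

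$$E(r)\le Q(z)+C\kappa^2r^{-2}\big(1+\theta^2\|\psi\|^2\big).$$

*Proof.* Choose a maximal set of centers with pairwise distances greater than $r/2$. If there are several centers, their balls of radius $r/4$ are disjoint and have at least $r/4$ buses each. Thus at most $Cr^{d-1}$ centers lie within distance $r+1$ of any bus.

Let $f(n)$ be the vector with entries $(r-\operatorname{dist}(x,n))_+^\kappa$, indexed by the centers $x$. Then $\|f(n)\|\ge(r/2)^\kappa$. For adjacent $n,m$, put $P=\|f(n)\|+\|f(m)\|$. The mean value theorem and Hölder's inequality give

$$\|f(n)-f(m)\|\le\kappa\,(Cr^{d-1})^{1/(2\kappa)}P^{1-1/\kappa}\le C\kappa P/r.$$

So $\chi=f/\|f\|$ satisfies $\sum_x\chi_x^2=1$ and $\sum_x(\nabla_e\chi_x)^2\le C\kappa^2/r^2$.

In $\sum_xQ(\chi_xz)$, only products of variables at opposite ends of a line differ from those in $Q(z)$. They are multiplied by $1-\frac12\sum_x(\nabla_e\chi_x)^2$. This sum is therefore at most the claimed bound. It is also at least $E(r)\sum_x\|\chi_xu\|^2=E(r)$. ∎

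Apply the lemma to $(u,0)$, where $u$ minimizes $Q_0$. Since $Q(u,0)\le\lambda_0+C\theta^2\le\lambda+C\theta^2$, we get

$$D(r)\le C\theta^2+C\kappa^2r^{-2},\qquad\text{so }D(r)\le C\theta^2\text{ for }r\ge\theta^{-2}.\tag{6}$$

### C. Folding the phase perturbation

For a minimizer of $Q$, the norm $\|\psi\|$ in Lemma 5 can be very large. The next lemma makes $\psi$ bounded at little cost.

**Lemma 6.** *Let $z$ be a real state, $S$ a set of buses, $R>0$ and $\tau\in(0,\infty]$. Let $a_n$ be at least $|u_n|$ and at least $|\nabla_e\psi|$ for all lines at $n$. There is a $C^1$ curve $F:\mathbb R\to\mathbb C$ with $F(0)=0$, $|F'|=1$ and*

$$\sup|F|\le2R+K\sum_{n\in S,\ a_n>\tau}a_n$$

*with the following property. Replace $z$ by $z^F=(uF'(\psi),F(\psi))$, and let $e=(n,m)$ be a line inside $S$. Then $Q_e$ and $|\nabla_e\psi|^2$ are unchanged if $\max\{a_n,a_m\}>\tau$. Otherwise they change by at most $C(a_n^4+a_m^4)/R^2$.*

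*Proof.* Let $U$ be the union of the intervals between $\psi_n$ and $\psi_m$, over the lines inside $S$ with $\max\{a_n,a_m\}>\tau$. Define

$$F'(t)=\exp\Big(\frac jR\int_0^t\mathbf 1_{\mathbb R\setminus U}\Big).$$

Then $(F+jRF')'=F'\mathbf 1_U$ almost everywhere. So $|F|\le2R+|U|$, which gives the first bound.

Both quantities in question are quadratic forms in $u_n,u_m,\nabla_e\psi$ with bounded real coefficients. Folding multiplies these three variables by $F'(\psi_n)$, by $F'(\psi_m)$ and by the mean of $F'$ over the interval. If the interval lies in $U$, the three factors are the same unit number.

In any case, $F'$ turns by at most $\vartheta=|\nabla_e\psi|/R$ on the interval. So all real inner products of the three factors, including their squared moduli, lie in $[1-\vartheta^2/2,1]$. This gives the error bound. ∎

Note that folding preserves $|u_n|$ and never increases $|\nabla_e\psi|$.

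**Lemma 7.** *If $d<2$, then $D(r)\le C(\theta^2\kappa^2r^{d-2})^{2/3}+C\kappa^2r^{-2}$.*

*Proof.* Let the real state $z$ attain $E(2r)$. Comparison with $(u,0)$ shows that $\|\nabla\psi\|\le C$. Hence the numbers $a_n^2=u_n^2+\sum_{e\ni n}(\nabla_e\psi)^2$ have sum at most $C$.

Apply Lemma 6 to all buses with $\tau=1/R$. Then $|F|\le CR$ and $Q(z^F)\le E(2r)+CR^{-4}$. The folded state is still supported on at most $K(2r)^d$ buses. Lemma 5 gives

$$E(r)-E(2r)\le CR^{-4}+C\kappa^2r^{-2}(1+\theta^2R^2r^d).$$

Choose $R^{-6}=\theta^2\kappa^2r^{d-2}$ and sum over the radii $r,2r,4r,\dots$ The terms decay geometrically up to logarithmic factors, and $E$ eventually equals $\lambda$. ∎

### D. Quadratic growth

For $d=2$ the sum in Lemma 7 diverges, and we must fold different parts of the grid separately. To make this possible, we use the bound at a smaller radius to split the energy into nonnegative local pieces.

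**Lemma 8.** *Let $d=2$. There is $c_0\in(0,1)$ such that for every $\epsilon\in(0,\frac12)$ there are constants $\Lambda_\epsilon\ge4$ and $C_\epsilon$ with*

$$D(r)\le(1-c_0)\,D(r^{1-\epsilon})+C_\epsilon(\theta^2/\Lambda)^{2/3}\qquad\text{whenever }\Lambda:=\log r\ge\Lambda_\epsilon/\theta.$$

*Proof.* Fix a grid in $\mathcal G$, and take $\Lambda_\epsilon$ sufficiently large. Put

$$\rho=r^{1-\epsilon},\qquad\delta=E(r)-\lambda,\qquad\eta=D(\rho)-\delta,\qquad\ell=(\Lambda/\theta^2)^{1/3}.$$

By (6) and the monotonicity of $E$, we have $0\le\delta\le C\theta^2$ and $0\le\eta\le C$. Also $\Lambda^{1/3}\le\ell\le\Lambda$. We will show that

$$\delta\le C\eta+C_\epsilon\ell^{-2},\tag{7}$$

with $C$ independent of $\epsilon$. Solving for $\delta$ and taking the supremum over grids then proves the lemma with $c_0=1/(1+C)$.

For a state $y=(u,\psi)$, write

$$H(y)=Q(y)-\lambda\|u\|^2\ge0,\qquad a_n(y)^2=(1+|\mu_n-\lambda|)|u_n|^2+\sum_{e\ni n}|\nabla_e\psi|^2.$$

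Testing $H$ on a single bus gives $\mu_n-\lambda\ge-C$. Testing it on $(u,0)$ gives $Q_0(u)-\lambda\|u\|^2\ge-C\theta^2\|u\|^2$. Together these imply $\sum_na_n(y)^2\le C(\|u\|^2+\theta^{-2}H(y))$. If $y$ is supported in a ball of radius $r$, then $H(y)\ge\delta\|u\|^2$, and therefore

$$\delta\sum_na_n(y)^2\le CH(y).\tag{8}$$

Now fix a real state $z=(u,\psi)$ with $\|u\|=1$ and $H(z)=0$. Put $a_n=a_n(z)$, and call $M(S)=\sum_{n\in S}a_n^2$ the *mass* of $S$. The total mass lies in $[1,C]$.

*Step 1: Nested cells.* Let $L=\Lambda^6$ and $s_i=\rho L^{2i+1}$. Let $N$ be the largest integer with $Ls_N\le r$. Then $N+1\le\Lambda$ and $N\log\Lambda\ge\epsilon\Lambda/20$. We construct nested partitions into *cells* of levels $N,\dots,0$, and a set $X$ of *marked* buses, such that:

- cells of level $i$ have diameter at most $Ls_i$ in the grid;
- if $n\notin X$, then $B_{s_i}(n)$ lies in the level-$i$ cell of $n$, for every $i$;
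- $M(X)\le C\Lambda^{-2}$.

To obtain level $i$, we subdivide each cell of level $i+1$, or the whole grid if $i=N$. Let $S'$ be its part that is still unassigned. Choose $x\in S'$ with $a_x$ largest, and write $S'_k=S'\cap B_{ks_i}(x)$. There is an integer $0\le k\le\Lambda^5$ with

$$M(S'_{2k+2})\le(1+\Lambda^{-3})M(S'_{2k}).$$

Otherwise the mass would grow by a factor of at least $e^{\Lambda^2/2}$, which contradicts $M(S'_k)\le K(kr)^2a_x^2$.

Make $S'_{2k+1}$ a cell, mark $S'_{2k+2}\setminus S'_{2k}$, and repeat. The mass just marked is at most $\Lambda^{-3}$ times that of the new cell. If this step separates two buses of $S'$ at distance at most $s_i$, it marks both. The three properties follow.

*Step 2: Nonnegative pieces.* For a level-0 cell $A$, define

$$H_A=\sum_{n\in A}\big(\mu_n-\lambda+\eta+C_1\mathbf 1_{n\in X}\big)|u_n|^2+\sum_{e\subset A}\big(Q_e+C_1\theta^2\mathbf 1_{e\subset X}|\nabla_e\psi|^2\big).$$

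We claim that $H_A$ is nonnegative on all states if the constant $C_1$ is large enough.

Let $X_0$ consist of the buses of $A$ within distance $2\rho+1$ of its complement. These buses and their neighbors in $A$ are marked. Let $G'$ be a component of the subgraph induced on $A$, and let $\alpha_n\to\infty$ on $X_0$. Each such $G'$ belongs to $\mathcal G$.

If a $\rho$-ball of $G'$ contains a bus outside $X_0$, then no line touching that ball has been removed. States on the ball with $u=0$ on $X_0$ thus have the same energy as in the original grid. By Appendix A, the limit of $E(\rho)$ for $G'$ is at least $\lambda+\delta$. The definition of $D(\rho)$ now shows that the limiting margin of $G'$ is at least $\lambda-\eta$. This proves the claim for states with $u=0$ on $X_0$, even with $C_1=0$.

For a general state, set $u=0$ on $X_0$. This removes bus terms that are at least $-C|u_n|^2$. It also replaces the nonnegative terms $Q_e$ of lines touching $X_0$ by at most $C(|u_n|^2+|u_m|^2+\theta^2|\nabla_e\psi|^2)$. The terms with $C_1$ pay for both changes, which proves the claim.

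For a cell $S$ of any level, put

$$\sigma(S)=M(S\cap X)+\sum_{A\subset S}H_A(z),$$

where $A$ runs over level-0 cells. This quantity is nonnegative and additive. Since $H(z)=0$, its total satisfies $\bar\sigma\le\eta+C\Lambda^{-2}$.

*Step 3: One cutoff.* Let $S$ be a cell of positive level. Let $\chi$ be a $(2/s_1)$-Lipschitz function with values in $[0,1]$ that vanishes within distance one of the complement of $S$. Suppose that $\chi=1$ on a set $S_0\subset S\setminus X$ and on its neighbors. Put $\Gamma=\sum_e(\nabla_e\chi)^2$.

Let $Z\subset S$ be a union of level-0 cells. Fold $z$ on $S$ by Lemma 6, set the $u$-component to zero on $Z$, and call the result $y$. Write $\bar F=\sup|F|$ and

$$\mathcal E=R^{-2}\sum_{n\in S\setminus Z,\ a_n\le\tau}a_n^4.$$

We claim that

$$c\,\delta M(S_0)\le\sigma(S)+\Lambda^{-2}M(S)+\theta^2M(Z)+\theta^2\bar F^2\Gamma+\mathcal E.\tag{9}$$

The form $H$ is at most the sum of all $H_A$ and of the terms $Q_e$ for lines between level-0 cells. Those lines have marked ends. Their contribution to $H(\chi y)$ is therefore at most $CM(S\cap X)+C\theta^2\bar F^2\Gamma$.

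On each level-0 cell $A\subset S$, the function $\chi$ stays within $2/L\le\Lambda^{-1}$ of one of its values $\chi_A$. Since $H_A$ is nonnegative,

$$H_A(\chi y)\le2H_A(y)+2H_A\big((\chi-\chi_A)y\big).$$

The last terms sum to at most $C\Lambda^{-2}M(S)+C\theta^2\bar F^2\Gamma$. For $A\subset Z$ we have $H_A(y)\le C\theta^2M(A)$. On the other cells, the differences $H_A(y)-H_A(z)$ sum to at most $C\mathcal E$ by Lemma 6. Thus $H(\chi y)$ is at most $C$ times the right side of (9).

Lemma 6 also gives $\sum_na_n(\chi y)^2\ge M(S_0)-M(Z)-C\mathcal E$. As $S$ has diameter at most $r$, (8) and $\delta\le C\theta^2$ now yield (9).

*Step 4: Chains of cells.* Consider only levels $1,\dots,N$. Call a cell $A$ *bad* if $M(A\cap X)>M(A)/2$ or $\sigma(A)>4\bar\sigma M(A)$. Call it *good* if it has positive mass and neither it nor any ancestor is bad. The maximal bad cells have total mass at most $2M(X)+\frac14\le\frac12$. Hence the good cells on each level have total mass at least $\frac12$.

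Give a good cell the *rank* $\lfloor\log_2M(A)\rfloor$. At most one child has the same rank as its parent. So the good cells split into maximal nested *chains* of constant rank. For a chain, let $w$ be its number of cells, $S$ its top cell, and $M=M(S)$. Top cells of different chains of equal rank are disjoint. Moreover,

$$\sum_{\rm chains}wM\ge N/2.\tag{10}$$

We apply (9) to every chain. In each case we will have $M(S_0)\ge M/4$ and $\sigma(S)\le4\bar\sigma M$.

*Chains with $w=1$.* If $S$ has level $i$, take

$$\chi(n)=\min\{1,\ 2(\operatorname{dist}(n,S^c)-1)_+/s_i\},\qquad S_0=S\setminus X.$$

Then $\Gamma\le C|S|/s_i^2\le CL^2$. Let $\tau=\infty$ and $R^2=M/L^3$. Let $Z$ consist of the level-0 cells in $S$ of mass greater than $M/L^4$. Then $\theta^2\bar F^2\Gamma+\mathcal E\le CM/L$.

A given level-0 cell lies in $Z$ for at most $C\log\Lambda$ ranks. The terms $\theta^2M(Z)$ therefore sum to at most

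$$C\theta^2\log\Lambda\le C_\epsilon N\ell^{-3}\log^2\Lambda\le C_\epsilon N\ell^{-2}.$$

*Chains with $w\ge2$.* Let the chain occupy levels $i,\dots,i'$. Let $S_0$ be the unmarked part of its smallest cell, and choose $x\in S_0$. Take $\chi=1$ up to distance $2Ls_i$ from $x$, and $\chi=0$ from distance $s_{i'}/2$ on. In between, let $\chi$ be linear in the logarithm of the distance. This cutoff is admissible because $B_{s_{i'}}(x)\subset S$.

The logarithm of the ratio of the two radii is at least $w\log\Lambda$. Summing over dyadic shells and using quadratic growth gives

$$\Gamma\le\frac C{w\log\Lambda}\le\frac{C_\epsilon N}{w\Lambda}.$$

Take $Z=\emptyset$, $\tau^2=M/\ell$ and $R^2=M\ell w/N$. By the Cauchy–Schwarz inequality,

$$\bar F^2\le CR^2+CM\,\#\{n\in S:a_n>\tau\}.$$

Using $\theta^2/\Lambda=\ell^{-3}$, we obtain

$$w\big(\theta^2\bar F^2\Gamma+\mathcal E\big)\le\frac{C_\epsilon}{\ell^2}\Big(wM+N\sum_{n\in S}\min\Big\{\tau^2,\frac{a_n^4}{\tau^2}\Big\}\Big).$$

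A fixed bus $n$ lies in at most one top cell of each rank $k$, and there $\tau^2\asymp2^k/\ell$. Its minima are therefore bounded by two geometric series, with sum at most $Ca_n^2$. So the sums over $n\in S$ add up to at most $C$ over all chains.

*Step 5: Summation.* Multiply (9) by $w$ and add over all chains. Since $\Lambda^{-2}\le\ell^{-2}$, Step 4 gives

$$c\,\delta\sum wM\le\big(C\eta+C_\epsilon\ell^{-2}\big)\sum wM+C_\epsilon N\ell^{-2}.$$

By (10), this implies (7). ∎

### E. Putting everything together

By Lemma 4, a radius-$r$ test that certifies $G_1$ also certifies the unstable grid $G_2$. A sound test must therefore reject $G_1$, which gives $\delta^*(r)\ge c\gamma$.

For the upper bounds, recall that $\delta^*(r)\le D(r)$. If $d>2$, then $\Omega$ is bounded and (6) suffices.

If $d<2$, then $\Omega\asymp r^{2-d}$. For $r\ge\theta^{-2}$ we have $\kappa^2r^{-2}\le Cr^{-4/3}\le C(\theta^2/\Omega)^{2/3}$. Lemma 7 and (6) give the stated bounds, since $\kappa=1$ for $d=1$ and $\kappa\le1+\log r$ otherwise.

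Let $d=2$, and fix $\epsilon$ so small that $\omega=(1-c_0)(1-\epsilon)^{-2/3}<1$. If $\log r\le\Lambda_\epsilon/\theta$, then $\gamma\ge c\theta^2$ and (6) suffices. For larger $r$, put

$$f(\Lambda)=D(e^\Lambda)\,(\Lambda/\theta^2)^{2/3}.$$

By (6), $f\le C$ on $[\Lambda_\epsilon/(2\theta),\Lambda_\epsilon/\theta]$. Beyond this interval, Lemma 8 gives $f(\Lambda)\le\omega f((1-\epsilon)\Lambda)+C_\epsilon$. Iterating shows that $f$ is bounded uniformly in $\theta$ and $\Lambda$. Since $\Omega\asymp\log r$, this and (6) give $D(r)\le C\gamma$. ∎
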